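Claude

*Autonomous unpublished manuscript*

Research article

# The entropy threshold for cross-validation in functional single-index k-nearest neighbor regression

**Abstract:** In functional single-index regression, the direction and the number k of neighbors are usually chosen together by leave-one-out cross-validation. We determine how large the set Θ of candidate directions may be. We assume stationary Gaussian curves with a two-sided spectral bound, bounded independent noise, a nonconstant link that is Lipschitz in the Gaussian quantile scale, and a kernel of Epanechnikov type. The loss is relative or ordinary squared error. Let H(δ) be the metric entropy of Θ in the correlation distance. Cross-validation is consistent for every sieve in Θ containing the true direction, and for every grid with k → ∞ and k/n → 0, if and only if H(δ) = O(1/δ). If H(δ) = O(δ⁻¹ log^(−B)(1/δ)), with B an absolute constant, it is asymptotically optimal over all of Θ and all (log n)^B ≤ k ≤ Cn^(2/3). For a ball of directions, the consistency condition says that the covariance eigenvalues are O(j⁻²). Brownian motion is therefore the borderline case.

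**Keywords:** functional single-index model; relative error regression; k-nearest neighbors; cross-validation; metric entropy; asymptotic optimality

**Mathematics Subject Classification:** 62G08, 62G20, 62R10

## 1. Introduction

Nonparametric regression on a curve converges slowly, because small balls in a function space carry very little probability. The functional single-index model of Ferraty et al. [1] avoids this by letting the response depend on one projection of the curve. Smoothing then takes place on the line, and the infinite-dimensional part of the problem moves into the choice of the direction.

Relative error regression [2, 3] measures a prediction error as a fraction of the response. Alshahrani and Bouabsa [4] combine it with a single index and k-nearest neighbor (k-NN) smoothing for quasi-associated data. Their rates concern a known direction. In their numerical work, the direction and k are selected by cross-validation, the former over combinations of principal components with coefficients in {−1, 0, 1}. They point out that a slight change of direction can change the neighbors. This raises the question studied here: how rich can the set of directions be before the search selects neighbors for their noise?

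For a fixed finite dimension, Härdle et al. [5] justified the joint choice of direction and bandwidth. Zou et al. [6] treat cross-validated averaging of single-index models of diverging dimension. For curves, Ait-Saïdi et al. [7] proved asymptotic optimality of cross-validation, and Novo et al. [8] obtained rates for data-driven k-NN estimators. Both work with finite sets of directions of polynomial cardinality. Chen et al. [9] search a continuous sieve whose dimension is a sufficiently small power of n, and obtain a rate n^(−c) for some c > 0. On the negative side, Bickel et al. [10] and Montanari and Zhou [11] study the spurious structure found by projection searches when the dimension is comparable to n. To our knowledge, no earlier result gives optimality over an infinite-dimensional set of directions, or a necessary and sufficient condition for consistency.

We obtain both for Gaussian functional time series with bounded noise, under assumptions (A1)–(A4) below. The answer depends on the metric entropy H(δ) of the set of directions.

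- Cross-validation is consistent on all sieves containing the true direction, and all grids with k → ∞ and k/n → 0, exactly when H(δ) = O(1/δ) (Theorem 3.1).
- A power of a logarithm below this threshold, the selected pair is asymptotically as good as the best pair, for k between a power of log n and Cn^(2/3). No truncation of the dimension and no penalty is needed (Theorem 3.2).
- Above the threshold, there are sieves and grids on which every minimizer has an excess risk bounded away from zero (Theorem 3.3). For rough curves, these include principal component sieves and ternary sieves as in [4], once their dimension is large enough (Corollary 3.4).

The threshold has a simple interpretation. A k-NN smoother has about n/k degrees of freedom, and leaving one observation out accounts for them. The smoother also distinguishes directions at distance k/n, so the search adds about H(k/n) degrees of freedom that are not accounted for. The two are comparable when H(δ) is of order 1/δ.

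We write "a.co." for almost complete convergence, which means that the probabilities of exceeding any fixed tolerance are summable.

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 collects the lemmas, and Section 5 contains the proofs. Sections 6 and 7 discuss the scope of the results.

## 2. Model and estimator

### 2.1. Functional covariates

Let $(Z_i)$ be a centered stationary Gaussian sequence in a separable Hilbert space $\mathcal H$. Its covariance operator $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $e_j$. For $\theta\neq0$, put
$$U_i(\theta)=\langle\theta,Z_i\rangle/\langle\theta,\Gamma\theta\rangle^{1/2}.$$
This variable has the standard normal distribution function $\Phi$.

### 2.2. Single-index model and semi-metric

Let $\theta_0$ be the true direction and $U_i=U_i(\theta_0)$. The responses are
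$$W_i=r(U_i)+s(U_i)\xi_i ,$$
and a prediction $f$ incurs the loss $w(W)(W-f)^2$. We treat two cases together.

- **Relative error:** $s=r$, $w(W)=W^{-2}$ and $\omega(\xi)=(1+\xi)^{-2}$.
- **Least squares:** $s=w=\omega=1$.

In both cases,
$$w(W)(W-f)^2=\omega(\xi)(\xi-u)^2,\qquad u=\frac{f-r(U)}{s(U)}.\tag{2.1}$$
We assume $\mathbb E[\omega(\xi)\xi]=0$. Then $r(U)$ is the best predictor, with risk $\mathcal R^*=\mathbb E[\omega(\xi)\xi^2]$. For relative error it equals $\mathbb E[W^{-1}\mid Z]/\mathbb E[W^{-2}\mid Z]$.

Directions are compared by the correlation distance $\rho$, where
$$\rho(\theta,\theta')^2=2-2\,|\mathrm{Corr}(U_1(\theta),U_1(\theta'))| .$$
Let $\Theta\subset\mathcal H\setminus\{0\}$ be a fixed set containing $\theta_0$. Its entropy $H(\delta)\in[0,\infty]$ is the logarithm of the least number of $\rho$-balls of radius $\delta$ that cover it.

### 2.3. The k-NN estimator and cross-validation

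Write $x_j=U_j(\theta)$ and $w_j=w(W_j)$. For $z\in\mathbb R$, let $T(z)$ be the $k$th smallest of the numbers $|x_j-z|$. The interval with center $z$ and radius $T(z)$ is the *window* of $z$. Put
$$K_j=L\Big(\frac{|x_j-z|}{T(z)}\Big),\qquad D(z)=\sum_jK_j,\qquad p_j=\frac{K_j}{D(z)},\qquad \hat r(z)=\frac{\sum_jp_jw_jW_j}{\sum_jp_jw_j}.$$
For relative error this is the estimator (6.3) of [4]. Rescaling $\theta$ does not change its predictions, so $\Gamma$ need not be known. An undefined ratio is replaced by a fixed value in the range of $W$.

Let $\hat r^{-i}$ be $\hat r(x_i)$ with the $i$th term deleted from all sums. This is the estimator with $k-1$ neighbors computed from the other observations. Define
$$CV(\theta,k)=\frac1n\sum_iw_i(W_i-\hat r^{-i})^2,\qquad CV_0=\frac1n\sum_iw_i(W_i-r(U_i))^2 .$$
Let $P$ denote expectation over an independent copy $(Z,W)$ of $(Z_1,W_1)$, with the data held fixed. The risk and the excess risk are
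$$\mathcal R(\theta,k)=P\big[w(W)\{W-\hat r(U(\theta))\}^2\big],\qquad \mathcal E(\theta,k)=\mathcal R(\theta,k)-\mathcal R^* .$$

Given a sieve $\Theta_n\subset\Theta$ and a deterministic grid $\mathcal K_n$ of integers, a *cross-validated choice* $(\hat\theta,\hat k)$ is a measurable pair that minimizes $CV$ over $\Theta_n\times\mathcal K_n$ to within $1/n$. The grid is *admissible* if $\min\mathcal K_n\to\infty$ and $\max\mathcal K_n/n\to0$. Outer probabilities are used where needed.

## 3. Assumptions and main results

### 3.1. Assumptions

**(A1)** There is $\kappa\ge1$ such that, for all $n$ and all $\theta_1,\dots,\theta_n\in\mathcal H$,
$$\kappa^{-1}\sum_i\mathrm{Var}\langle\theta_i,Z_i\rangle\le\mathrm{Var}\sum_i\langle\theta_i,Z_i\rangle\le\kappa\sum_i\mathrm{Var}\langle\theta_i,Z_i\rangle .$$

**(A2)** The $\xi_i$ are i.i.d., bounded and independent of the curves. Their support has at least three points, and $\mathbb E[\omega(\xi)\xi]=0$. For relative error, $1+\xi$ and $r$ are bounded below by a positive constant.

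**(A3)** The link $r$ is nonconstant, and $|r(x)-r(y)|\le C|\Phi(x)-\Phi(y)|$.

**(A4)** The kernel $L$ is Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$. For some $c>0$, $L(v)\ge c(1-v)$ on $[0,1]$.

### 3.2. Commentary on hypotheses (A1)–(A4)

Gaussian sequences are quasi-associated [12], and they are among the motivating examples of [4]. Condition (A1) is a two-sided spectral bound. It holds for independent curves. It also holds, with $\kappa=(1+\varrho)/(1-\varrho)$, when the principal component scores are independent AR(1) sequences with coefficients of modulus at most $\varrho<1$.

Condition (A3) covers probit links and Lipschitz links that are constant outside an interval. Condition (A4) covers the Epanechnikov and triangular kernels. Under (A2) and (A3), the responses and all predictions are bounded, and the $w_j$ lie between two positive constants.

### 3.3. Consistency

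**Theorem 3.1.** *Under (A1)–(A4), the following are equivalent.*

*(i) $H(\delta)=O(1/\delta)$ as $\delta\to0$.*

*(ii) For every admissible grid, $\sup_{\Theta\times\mathcal K_n}|CV-\mathcal R|\to0$ in probability.*

*(iii) For every admissible grid and all sieves with $\theta_0\in\Theta_n\subset\Theta$, every cross-validated choice satisfies $\mathcal E(\hat\theta,\hat k)\to0$ in probability.*

### 3.4. Optimality below the threshold

**Theorem 3.2.** *There is an absolute constant $B$ with the following property. Assume (A1)–(A4) and, for some constant $C$,*
$$H(\delta)=O\big(\delta^{-1}\log^{-B}(1/\delta)\big),\qquad \mathcal K_n\subset[(\log n)^B,\;Cn^{2/3}].\tag{3.1}$$
*Then*
$$\sup_{\theta\in\Theta,\ k\in\mathcal K_n}\Big|\frac{CV(\theta,k)-CV_0}{\mathcal E(\theta,k)}-1\Big|\to0\quad a.co.\tag{3.2}$$
*Consequently, for any nonempty sieves $\Theta_n\subset\Theta$, which may depend on the data or equal $\Theta$,*
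$$\frac{\mathcal E(\hat\theta,\hat k)}{\inf_{\Theta_n\times\mathcal K_n}\mathcal E}\to1\quad a.co.$$
*If $\theta_0\in\Theta_n$ and $\max\mathcal K_n\asymp n^{2/3}$, then $\mathcal E(\hat\theta,\hat k)=O_{a.co.}(n^{-2/3})$.*

The last rate is the usual one for a Lipschitz link and a known direction.

### 3.5. Failure above the threshold

Say that deterministic sieves $\Theta_n$ have *exponential size* if, for some $C_1$, each $\Theta_n$ has at most $e^{C_1n}$ elements or lies in a subspace of dimension at most $C_1n/\log n$.

**Theorem 3.3.** *Assume (A1)–(A4) and let $0<\alpha\le\mathcal R^*/4$. There is $C_0$, depending only on $\alpha$ and the model, with the following property. Let the grid be admissible and $k_n\in\mathcal K_n$. Suppose that, along a subsequence, the deterministic sieve $\Theta_n$ contains at least $e^{C_0n}$ directions at mutual $\rho$-distance at least $C_0k_n/n$. Then, along that subsequence:*

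*(a) $\inf_{\Theta_n}CV(\theta,k_n)\le\alpha$ with probability tending to one.*

*(b) If the sieves have exponential size, there is $c>0$ such that every cross-validated choice satisfies $\mathbb P(\mathcal E(\hat\theta,\hat k)\ge c)\to1$.*

Part (b) applies even when $\theta_0\in\Theta_n$. Suppose, for instance, that $\delta H(\delta)/\log^B(1/\delta)$ is unbounded as $\delta\to0$. Taking $n$ to be a large multiple of $\delta^{-1}\log^B(1/\delta)$ gives finite sieves on which cross-validation is inconsistent for the full grid in (3.1). So only logarithmic factors separate optimality on every sieve from inconsistency on some sieve.

The following examples use the normalization $\langle\theta,e_1\rangle=1$ of [4].

**Corollary 3.4.** *Assume (A1)–(A4), and let the grids be admissible.*

*(a) Let $\Theta=\{\theta:\langle\theta,e_1\rangle=1,\ \|\theta\|\le A\}$ with $A>1$.*

- *The statements of Theorem 3.1 hold if and only if $\lambda_j=O(j^{-2})$.*
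- *If $\lambda_j=O(j^{-a})$ with $a>2$, the entropy condition in (3.1) holds.*
- *Suppose that $\lambda_j\ge cj^{-a}$ with $a<2$, and that $\min\mathcal K_n\le n^\beta$ with $\beta<1-a/2$. Then cross-validation over $\Theta\cap\mathrm{span}(e_1,\dots,e_d)$ is inconsistent for $d=\lceil Cn/\log n\rceil$ and $C$ large.*

*(b) Let $\mathcal T_d=\{e_1+\sum_{j=2}^dc_je_j:c_j\in\{-1,0,1\}\}$, $\Theta=\bigcup_d\mathcal T_d$, and $\lambda_j\asymp j^{-a}$ with $a>1$.*

- *The statements of Theorem 3.1 hold if and only if $a\ge3$.*
- *If $a>3$, the entropy condition in (3.1) holds.*
- *If $a<3$ and $\min\mathcal K_n=o(n^{(3-a)/2})$, cross-validation over $\mathcal T_d$ is inconsistent for $d=\lceil Cn\rceil$ and $C$ large.*

## 4. Technical tools

Assumptions (A1)–(A4) are in force from now on, and $n$ is large. Write $\ell=\log n$ and $h=k/n$. Let $P_n$ be the empirical mean and $\mathbb E_\xi$ the expectation given the curves. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Constants $c,C$ may change from line to line. So may $\Lambda$, which stands for $C\ell^{m}$ with an absolute exponent $m$ that does not depend on $B$. The classical inequalities that we use by name can be found in [13, 14].

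Rescale each direction so that $\langle\theta,Z\rangle$ has variance one and nonnegative correlation with $U$. Put $\|\theta\|_\Gamma^2=\langle\theta,\Gamma\theta\rangle$. Then $\|\theta-\theta'\|_\Gamma\ge\rho(\theta,\theta')$, and a $\rho$-ball of radius $\delta$ splits into two sets of $\|\cdot\|_\Gamma$-diameter at most $2\delta$.

The Hermite expansion gives $\mathrm{Var}\,\mathbb E[r(U)\mid U(\theta)]\le\mathrm{Corr}(U,U(\theta))^2\,\mathrm{Var}\,r(U)$. Since $r$ is nonconstant, (2.1) yields
$$\mathcal E(\theta,k)\ge c\|\theta-\theta_0\|_\Gamma^2 .\tag{4.1}$$

**Lemma 4.1.** *If $F(Z,\xi)$ is bounded and depends on $Z$ through finitely many projections, then*
$$\mathbb E\exp\sum_iF(Z_i,\xi_i)\le(Pe^{\kappa F})^{n/\kappa}.$$
*Thus the Hoeffding and Chernoff bounds for $P_nF$ hold with $n$ replaced by $n/\kappa$.*

**Lemma 4.2.** *Let $H(\delta)=O(1/\delta)$, and put $J(\delta)=\int_0^\delta\sqrt{1+H}$. W.h.p., for all $\delta\in[n^{-4},2]$, all $\theta,\theta'\in\Theta\cup\{0\}$ with $\|\theta-\theta'\|_\Gamma\le\delta$, and all sets $I$ of $m\ge1$ indices,*
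$$\sum_{i\in I}\langle\theta-\theta',Z_i\rangle^2\le C\{\delta^2m\log(en/m)+J(\delta)^2\}.$$
*In particular, $\max_i|U_i(\theta)|\le\ell$ and $P_nU(\theta)^2\le C$ on $\Theta$.*

**Lemma 4.3.** *Let $H(\delta)=O(1/\delta)$ and $1\le M\le n$. Let $F(y,z,U,\xi)$ be bounded by $C$, $C$-Lipschitz in $y\in[-1,1]^2$, and $M$-Lipschitz in $z$. On the event of Lemma 4.2, outside a set of probability $2e^{-\sqrt n}$,*
$$\big|(P_n-P)F\big(g(U(\theta)),U(\theta),U,\xi\big)\big|\le C'(M/n)^{1/4}$$
*for all $\theta\in\Theta$ and all $M$-Lipschitz $g:\mathbb R\to[-1,1]^2$.*

A direction chosen from the data may have irregularly spaced projections. To measure this, split $\mathbb R$ into $N=\lceil1000/h\rceil$ consecutive *cells* of Gaussian measure $1/N$. Given $x\in\mathbb R^n$, a cell is *typical* if it contains between $0.9n/N$ and $1.1n/N$ of the $x_i$. A point $z$ is *regular* for $x$ if all cells meeting $\{y:|\Phi(y)-\Phi(z)|\le5h\}$ are typical.

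For $x=(U_i(\theta))_i$, let $S(\theta,k)$ be the sum of $|\text{count}-n/N|$ over the atypical cells. There are at most $10SN/n$ such cells, and each affects a bounded number of others. Hence
$$\text{the irregular set has Gaussian and empirical measure at most }CS/n.\tag{4.2}$$

**Lemma 4.4.** *Let $h$ be small, $R\ge1$ and $k\ge CR^2$. Let $z^\circ$ be regular for $x^\circ$, with $|z^\circ|\le R$. Let $(x,z)$ and $(x',z')$ be within $h/1000$ of $(x^\circ,z^\circ)$ in the maximum norm, and within $\delta$ of each other. Then their windows have Gaussian measure between $0.9h$ and $1.2h$, and their weights satisfy*
$$p_j\le CR^2/k,\qquad |p_j-p_j'|\le CR^4\delta/(hk).$$
*The same bounds hold after deleting one term. The deletion changes the estimator by at most $CR^2/k$.*

For the next lemma, put $\gamma=\ell^{-B}$ and define the random distance
$$d_n(\theta,\theta')=\max\Big\{\|\theta-\theta'\|_\Gamma,\ \max_i|U_i(\theta)-U_i(\theta')|\Big\}.$$
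Part (a) is in the spirit of the maximum-norm covering bounds in [15].

**Lemma 4.5.** *Under (3.1) with $B\ge2$, the following hold w.h.p.*

*(a) For $n^{-3}\le\delta\le n^{-1/4}$, the set $\Theta$ splits into at most $\exp(\Lambda\gamma/\delta)$ sets of $d_n$-diameter at most $\delta$.*

*(b) $S(\theta,k)\le\Lambda\gamma/h$ on $\Theta\times\mathcal K_n$.*

The next statement is the centered case of Bousquet et al. [16, Theorem 4].

**Lemma 4.6.** *Let $g_1,\dots,g_m$ be functions of independent variables $\xi_1,\dots,\xi_m$. Suppose that $\mathbb E[g_i\mid\xi_i]=0$ and $\mathbb E[g_i\mid(\xi_j)_{j\ne i}]=0$, and that $g_i$ has bounded differences $\beta$ in each $\xi_j$ with $j\neq i$. Then $\|\sum_ig_i\|_q\le Cqm\beta\lceil\log_2m\rceil$ for all $q\ge2$.*

**Lemma 4.7.** *Let the sieves have exponential size and let the grid be admissible. For every $\alpha>0$ there are $\varepsilon,\nu,R>0$ such that, with probability tending to one, the following hold on $\Theta_n\times\mathcal K_n$.*

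*(a) A union of at most $\varepsilon n$ intervals with Gaussian measure at most $\varepsilon$ contains at most $\alpha n$ of the $x_i$.*

*(b) All but $\alpha n$ indices are "sound", meaning that $|x_i|\le R$, $T(x_i)\ge\nu h$ and $D(x_i)\ge\nu k$.*

*(c) $P_n(U(\theta)-U)^2\le C\|\theta-\theta_0\|_\Gamma^2+1/n$.*

*The constants depend only on $\alpha$, $C_1$, $\kappa$ and $L$.*

## 5. Proofs

### Proof of Theorem 3.1

*(i) implies (ii).* Put $M=n/\sqrt{\min\mathcal K_n}$. Then $M/n\to0$, and $Mh\to\infty$ uniformly on the grid. The indicator of any union of cells lies between two $M$-Lipschitz functions whose Gaussian means differ by at most $4N/M=o(1)$. Apply Lemma 4.3 to these functions, for the union of the overfull cells and for that of the underfull cells. This gives $S/n\to0$ uniformly.

Fix $R$. By Lemma 4.4 and boundedness, $\hat r$ is $CR^4/h$-Lipschitz on the regular points of $[-R,R]$. It therefore agrees there with a bounded $M$-Lipschitz function $g$ on $\mathbb R$. At sample points in this set, $\hat r^{-i}=g(x_i)+o(1)$.

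By (4.2) and Lemma 4.2, the remaining points have Gaussian and empirical measure $O(R^{-2})+o(1)$. Up to an error of this size, $CV$ and $\mathcal R$ are the empirical and true means of $w(W)\{W-g(U(\theta))\}^2$. Apply Lemma 4.3 and let $R\to\infty$.

*(ii) implies (iii).* For any real $f$,
$$\hat r(z)-f=\frac{\sum_jp_jw_j(W_j-f)}{\sum_jp_jw_j}.\tag{5.1}$$
The denominator lies between two positive constants. Given the curves, the variables $w_j(W_j-r(U_j))$ are independent, bounded and centered. For $\theta=\theta_0$ and regular $z$, Lemma 4.4 and (A3) give
$$\mathbb E_\xi(\hat r(z)-r(z))^2\le C(1+z^2)/k+Ch^2 .\tag{5.2}$$
(The bound is trivial if $k<C(1+z^2)$.) The first paragraph, applied to the set $\{\theta_0\}$, shows that the irregular set has vanishing measure. Hence $\mathcal E(\theta_0,\min\mathcal K_n)\to0$ in probability, and (iii) follows from (ii).

*(iii) implies (i).* Suppose that $\delta_j\to0$ and $\delta_jH(\delta_j)\to\infty$. After passing to a subsequence, choose increasing $n_j$ with $n_j\delta_j\to\infty$ and $n_j=o(H(\delta_j))$. Let the grid at $n_j$ consist of $k=\lceil\sqrt{n_j\delta_j}\rceil$, so that $k/n_j=o(\delta_j)$.

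A maximal $\delta_j$-separated set gives a cover. So for large $j$ there are $\lceil e^{C_0n_j}\rceil$ such separated directions, and we let $\Theta_{n_j}$ consist of them and $\theta_0$. For other $n$, use $\{\theta_0\}$ and $k=\lceil\sqrt n\rceil$. Theorem 3.3(b), proved independently below, contradicts (iii). □

### Proof of Lemma 4.1

We use [17, Theorem 1]: if the covariance matrix of jointly Gaussian centered vectors $X_1,\dots,X_n$ is at most $\kappa$ times its block diagonal, then
$$\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^\kappa)^{1/\kappa}$$
for nonnegative $f_i$. Apply this with $f_i=\mathbb E_\xi e^F$, and then use Jensen's inequality. □

### Proof of Lemma 4.2

Fix $I$ and $\delta$. Consider the Gaussian process $\sum_{i\in I}a_i\langle\theta-\theta',Z_i\rangle$, indexed by unit vectors $a$ and pairs at distance at most $\delta$. By (A1), the variances of its increments are at most $\kappa$ times those for independent curves. The Sudakov–Fernique, Chevet and Dudley inequalities bound its expected supremum by $C(\delta\sqrt m+J(\delta))$.

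The supremum exceeds its mean by $\delta\sqrt{2\kappa u}$ with probability at most $e^{-u}$. Take $u=6m\log(en/m)$, and sum over $I$ and dyadic $\delta$. The last assertion follows by taking $\theta'=0$. □

### Proof of Lemma 4.3

Put $\varepsilon=(M/n)^{1/4}$ and $\delta=\varepsilon/M\ge1/n$. Replace $\theta$ by a point of a $\delta$-net. Since $J(\delta)^2\le C\delta\le Cn\delta^2$, Lemma 4.2 shows that both means change by $O(\varepsilon)$.

Next, replace $g$ by a point of an $\varepsilon$-net for the uniform norm on $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. By Chebyshev's inequality, this also costs $O(\varepsilon)$. The logarithm of the number of resulting pairs is at most $CM\varepsilon^{-3/2}\le Cn\varepsilon^2$. Hoeffding's bound completes the proof, because $n\varepsilon^2\ge\sqrt n$. □

### Proof of Lemma 4.4

Consider an interval of Gaussian measure $\mu$ inside $\{y:|\Phi(y)-\Phi(z^\circ)|\le4h\}$. It contains between $0.9n(\mu-0.004h)$ and $1.1n(\mu+0.004h)$ of the $x_j$. The open window contains fewer than $k$ points, and the closed window contains at least $k$. Its measure therefore lies in $[0.9h,1.2h]$. It follows that $h\le T\le R+2$.

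Let $G(t)=\Phi(z+t)-\Phi(z-t)$. Its derivative is proportional to $e^{-t^2/2}\cosh(zt)$, so $(\log G')'\le|z|$. Hence $G(t)\ge e^{-1}G'(t)\min(t,1/|z|)$, and $tG'(t)/G(t)\le CR^2$ for $t\le T$. For small $c$, this gives $G((1-cR^{-2})T)\ge G(T)/2$. The shrunken window thus contains at least $k/3$ points, and (A4) gives $D\ge ck/R^2$.

Between $(x,z)$ and $(x',z')$, all distances and the radius change by at most $2\delta$. Hence $|K_j-K_j'|\le C\delta/h$, and at most $2k$ of these differences are nonzero. Normalizing gives the bounds. Deleting a term changes $D$ by $O(1)$, which proves the remaining claims. □

### Proof of Lemma 4.5

For $\delta\le n^{-1/4}$, (3.1) gives $J(\delta)^2\le C\gamma\delta$ and a $\delta$-net of log-cardinality at most $C\gamma/\delta$. Let $\theta'$ be the net point of $\theta$. If $m$ indices satisfy $|U_i(\theta)-U_i(\theta')|>\ell\delta$, then Lemma 4.2 gives $m\ell^2\delta^2\le C(m\ell\delta^2+\gamma\delta)$. Thus
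$$\#\{i:|U_i(\theta)-U_i(\theta')|>\ell\delta\}\le C\gamma/\delta\qquad(n^{-4}\le\delta\le n^{-1/4}).\tag{5.3}$$

(a) Apply (5.3) at scale $\delta/(2\ell)$. Record the net point, the exceptional indices, and the values $U_i(\theta)\in[-\ell,\ell]$ at those indices to accuracy $\delta/2$. Directions with the same record are within $d_n$-distance $\delta$. There are at most $\exp(C\ell^2\gamma/\delta)$ records.

(b) Take $\delta=h/\ell^2$, so that $\ell\delta\le1/(100N)$. Given $m$ cells, enlarge each by Gaussian measure $1/(100N)$ on both sides. Use Chernoff's bound and a union over $k$, net points and sets of cells. W.h.p., every such enlarged union contains at most $1.05mn/N+C(m\ell+\gamma/\delta)$ projections along any net point.

Apply this to the overfull cells of $\theta$. Their total excess $S_+$ is at least $0.1mn/N$. By (5.3), and since $\ell=o(n/N)$,
$$S_+\le0.06\,mn/N+C\gamma/\delta\le0.6\,S_++C\gamma/\delta .$$
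Underfull cells are treated in the same way, by shrinking them. □

### Proof of Lemma 4.7

In the subspace case, take an $n^{-3}$-net of cardinality $e^{O(n)}$. With probability tending to one, every standardized score vector has norm at most $n$. Passing to the net then moves each projection by at most $n^{-2}$. We may therefore use union bounds over $e^{O(n)}$ directions in both cases.

Lemma 4.1, extended by monotone convergence, gives $\mathbb E\exp(c\sum_i\langle v,Z_i\rangle^2)\le2^n$ whenever $\|v\|_\Gamma=1$. This proves (c), and also $P_nU(\theta)^2\le C$.

For (a), divide the line into $n$ intervals of equal Gaussian measure. The given union, enlarged by $n^{-2}$, is covered by $5\varepsilon n$ of them. By Lemma 4.1, a fixed set of this kind contains $\alpha n$ projections with probability at most $(6\varepsilon^\alpha)^{n/\kappa}$. For small $\varepsilon$, this survives the union over $2^n$ sets and $e^{O(n)}$ directions.

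For (b), use (a) with a small $\alpha'\le\alpha/6$. Choose $R$ so that at most $\alpha'n$ points lie outside $[-R,R]$. The windows of the other points then lie in $[-3R,3R]$. Any family of closed windows has a subfamily with the same union that covers each point at most twice. Such a subfamily has at most $2n/k=o(n)$ members.

The windows with $T<\nu h$ therefore cover a set of length at most $4\nu$. For small $\nu$, it contains at most $\alpha'n$ points.

Now consider windows with $T\ge\nu h$ and $D<\nu k$. By (A4), at most $C\sqrt\nu\,k\le k/2$ points lie within $(1-\sqrt\nu)T$ of the center. So at least half of the points of such a window lie in its two end pieces. The end pieces of the subfamily have total length at most $12R\sqrt\nu$. For small $\nu$ they contain at most $\alpha'n$ points, and the windows contain at most $4\alpha'n$. □

### Proof of Theorem 3.2

Condition on curves for which Lemmas 4.2 and 4.5 hold. Norms of random variables below refer to the noise. Put
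$$Q=Q(\theta,k)=\frac1k+\|\theta-\theta_0\|_\Gamma^2 .$$
We have $1/h\le nQ$, and $h\le C/\sqrt k\le C\sqrt Q$ by (3.1). Lemma 4.2 gives, for every set $I$ of indices,
$$\sum_{i\in I}(x_i-U_i)^2\le C(|I|\ell Q+1).\tag{5.4}$$
We show that $CV-CV_0$ and $\mathcal E$ are both within $o(Q)$ of $\mathbb E_\xi\mathcal E$, uniformly.

*Step 1: One evaluation.* Take $(x,z)$ and $(x',z')$ as in Lemma 4.4, with $R=\ell$ and $x=(U_i(\theta))_i$, at distance at most $\ell\varepsilon h$. Let $f,f'$ be the two estimators, possibly with the same term deleted. Together they involve at most $2k$ noise variables. We claim that
$$f\text{ has bounded differences }\Lambda/k,\qquad \|f-r(z)\|_2\le\Lambda\sqrt Q,\tag{5.5}$$
$$f-f'\text{ has bounded differences }\Lambda\varepsilon/k,\qquad |f-f'|\le\Lambda\varepsilon,\qquad\|f-f'\|_2\le\Lambda\varepsilon\sqrt Q.\tag{5.6}$$

By (A3) and (5.4), the sum of $|r(U_j)-r(z)|$ over the two open windows is at most $\Lambda k\sqrt Q$. With (5.1) and $p_j\le\Lambda/k$, this proves (5.5). It also proves (5.5) for the estimator $f_t$ with weights $p^t=p+t(p'-p)$, for $0\le t\le1$. Now
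$$\frac{df_t}{dt}=\frac{\sum_j(p_j'-p_j)w_j(W_j-f_t)}{\sum_jp_j^tw_j},\qquad |p_j'-p_j|\le\frac{\Lambda\varepsilon}k .$$
This derivative is bounded by $\Lambda\varepsilon$. Changing one $\xi_j$ alters its own summand by $\Lambda\varepsilon/k$, and alters $f_t$ and the denominator by $\Lambda/k$. The derivative therefore has bounded differences $\Lambda\varepsilon/k$.

For its $L^2$ norm, write
$$W_j-f_t=(W_j-r(U_j))+(r(U_j)-r(z))+(r(z)-f_t).$$
The three parts contribute at most $\Lambda\varepsilon/\sqrt k$, $\Lambda\varepsilon\sqrt Q$ and $\Lambda\varepsilon\sqrt Q$. Integration in $t$ proves (5.6).

*Step 2: Reduction to blocks.* Put $\eta=h/\ell^2$. By Lemma 4.5(a), split $\Theta$ into at most $\exp(\Lambda\gamma/h)$ classes of $d_n$-diameter at most $\eta$. Within a class, $Q$ varies by a bounded factor.

Fix a class and a point $\theta^\circ$ in it, with projections $x^\circ$. Let $I$ be the set of $i$ for which $x_i^\circ$ is regular for $x^\circ$. Let $\mathcal A$ be the event that $U(\theta^\circ)$ is regular for $x^\circ$ and lies in $[-\ell,\ell]$. For $\theta$ in the class, put
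$$u_i=\frac{\hat r^{-i}-r(U_i)}{s(U_i)},\qquad u=\frac{\hat r(U(\theta))-r(U)}{s(U)},\qquad \bar\omega=\mathbb E\omega(\xi),$$
$$F_1(\theta)=\sum_{i\in I}\omega(\xi_i)(u_i^2-2\xi_iu_i),\qquad F_2(\theta)=n\bar\omega\,P[u^2\mathbf 1_{\mathcal A}].$$
By (2.1), (4.2) and Lemma 4.5(b), for every value of the noise,
$$|F_1-n(CV-CV_0)|+|F_2-n\mathcal E|\le\Lambda\gamma/h\le\Lambda\gamma\,nQ .\tag{5.7}$$

Split $(0,1)$ into $O(1/h)$ consecutive blocks of length $h$, the last possibly shorter. Assign indices and test curves to blocks according to $\Phi(x_i^\circ)$ and $\Phi(U(\theta^\circ))$. A block contains at most $2k$ indices of $I$ and has $P$-mass at most $h$.

Let $\theta,\theta'$ be in the class, with $d_n(\theta,\theta')\le\delta\le\eta$, and put $\varepsilon=\delta/h$. For this pair, discard from $\mathcal A$ the curves for which some difference among $U(\theta)$, $U(\theta')$, $U(\theta^\circ)$ and $U$ exceeds $\ell$ times its standard deviation. This changes $F_2$ by $O(ne^{-\ell^2/2})$, which is negligible.

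Step 1 now applies to every remaining evaluation. By Lemma 4.4, the contribution of a block involves only the $\xi_j$ with $\Phi(x_j^\circ)$ within $2h$ of that block. There are at most $Ck$ of them. Blocks whose numbers are congruent modulo 6 thus give independent contributions.

*Step 3: A bound for one block.* We claim that the centered contribution of a block to $F_1(\theta)-F_1(\theta')$, or to $F_2(\theta)-F_2(\theta')$, has subexponential norm at most
$$\Lambda\varepsilon\sqrt{kQ}.\tag{5.8}$$
Put $a_i=u_i-u_i'$, $c_i=u_i+u_i'$ and $m_i=\sqrt Q+|x_i-U_i|$. By (5.4), $\sum m_i^2\le\Lambda kQ$ over the block. The $i$th summand is
$$-2\omega(\xi_i)\xi_i\,a_i+(\omega(\xi_i)-\bar\omega)\,a_ic_i+\bar\omega\,a_ic_i .$$

Each of the first two terms has the form $\zeta_iG_i$. Here $\zeta_i$ is a bounded centered function of $\xi_i$, and $G_i$ does not depend on $\xi_i$. By Step 1, $G_i$ has bounded differences $\Lambda\varepsilon/k$, and $|\mathbb E_\xi G_i|\le\Lambda\varepsilon m_i$. Hoeffding's inequality bounds the norm of $\sum\zeta_i\mathbb E_\xi G_i$ by (5.8). Lemma 4.6, with at most $Ck$ variables, bounds the norm of $\sum\zeta_i(G_i-\mathbb E_\xi G_i)$ by $\Lambda\varepsilon$. This suffices because $kQ\ge1$.

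For the third term, McDiarmid's inequality shows that the centered parts of $a_i$ and $c_i$ have sub-Gaussian norms at most $\Lambda\varepsilon/\sqrt k$ and $\Lambda/\sqrt k$. Their means are bounded by $\Lambda\varepsilon m_i$ and $\Lambda m_i$. So $a_ic_i-\mathbb E_\xi[a_ic_i]$ has subexponential norm at most $\Lambda\varepsilon m_i/\sqrt k$. The triangle inequality gives (5.8).

Only the third kind of term occurs in $F_2$. The sum is replaced by an integral of total mass at most $nh=k$, and $m_i$ is replaced by $\Lambda\sqrt Q$. This proves the claim. The same argument, with $u_i'=u'=0$ and $\varepsilon=1$, bounds the centered block contributions to $F_1(\theta^\circ)$ and $F_2(\theta^\circ)$.

*Step 4: Chaining.* Let $F$ be $F_1$ or $F_2$. By (5.8) and Bernstein's inequality, a centered increment of $F$ at distance $\delta$ is at most
$$\Lambda\frac\delta h\sqrt{kQ}\,\Big(\sqrt{y/h}+y\Big)\tag{5.9}$$
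outside an event of probability $12e^{-y}$.

In each class, take nets at the scales $\delta=2^{-j}\eta$, stopping in $[n^{-3},2n^{-3})$. By Lemma 4.5(a), there are at most $\exp(\Lambda\gamma/\delta)$ links at scale $\delta$ in all classes together. Take $y=\Lambda\gamma/\delta$, which exceeds $n^{1/4}$. A union bound covers all links, all scales and all $k$, and (5.9) becomes
$$\Lambda\frac{\sqrt{kQ}}h\Big(\sqrt{\gamma\delta/h}+\gamma\Big)\le\Lambda\sqrt\gamma\,nQ .$$
At the points $\theta^\circ$, use $\varepsilon=1$ and $y=\Lambda\gamma/h$, with the same result. There are $O(\ell)$ scales. Below the last one, the deterministic bound in (5.6) leaves an error $O(1)=o(nQ)$.

Choose $B$ so large that $\Lambda\sqrt\gamma\to0$. With (5.7), w.h.p. and uniformly in $(\theta,k)$,
$$CV-CV_0=\mathbb E_\xi[CV-CV_0]+o(Q),\qquad \mathcal E=\mathbb E_\xi\mathcal E+o(Q).\tag{5.10}$$

*Step 5: Comparison of the two means.* Put $b(z)=\mathbb E_\xi\hat r(z)-r(z)$, $v(z)=\mathrm{Var}_\xi\,\hat r(z)$ and
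$$\psi(z,U)=\frac{v(z)+\{b(z)+r(z)-r(U)\}^2}{s(U)^2}.$$
Then $\mathbb E_\xi\mathcal E=\bar\omega P\psi(U(\theta),U)$. The estimator $\hat r^{-i}$ does not involve $\xi_i$, and at regular points it is within $\Lambda/k$ of $\hat r(x_i)$. By (5.4) and (5.5),
$$\mathbb E_\xi[CV-CV_0]=\bar\omega P_n\psi(U(\theta),U)+O(\Lambda\sqrt Q/k+\Lambda\gamma Q).$$
The error is $o(Q)$ for large $B$.

By Step 1, there is a dyadic number $\sigma$ with $\ell\sqrt Q\le\sigma\le\Lambda\sqrt Q$ such that, on the regular points of $[-\ell,\ell]$, the function $g=(v/\sigma^2,b/\sigma)$ takes values in $[-1,1]^2$ and is $\Lambda/h$-Lipschitz. Extend $g$ to $\mathbb R$ with these properties, and redefine $v$ and $b$ accordingly. By Lemma 4.5(b), both means of $\psi$ change by at most $\Lambda\gamma Q$.

Next, truncate $r(z)-r(U)$ at $\pm\sigma$ in $\psi$. The change in $P\psi$ is $O(e^{-c\ell^2})$. The affected sample points satisfy $|x_i-U_i|\ge c\ell\sqrt Q$. Applying (5.4) to them shows that their squared differences sum to $O(1)$. So $P_n\psi$ changes by $O(1/n)=o(Q)$.

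The modified $\psi/\sigma^2$ has the form in Lemma 4.3, with $M=\Lambda/h$, because $1/\sigma\le C/h$. Only $O(n\ell)$ pairs $(k,\sigma)$ occur. Hence, w.h.p. over the curves,
$$|(P_n-P)\psi|\le C\sigma^2(\Lambda/k)^{1/4}=o(Q),$$
since $k\ge\ell^B$. Thus the two conditional means in (5.10) differ by $o(Q)$.

*Step 6: Conclusion.* The variance of $w_j(W_j-f)$ given the curves is bounded below, uniformly for $f$ in the range of $r$. For least squares this is clear. For relative error, the variable is a nonconstant quadratic in $1/W_j$. It is nondegenerate by (A2), and the bound follows by compactness.

Since $\sum_jp_j^2\ge1/k$ at regular points, (5.1) gives $\mathbb E_\xi\mathcal E\ge c/k$. With (4.1), we get $\mathbb E_\xi\mathcal E\ge cQ$. Steps 4 and 5 now prove (3.2), and they show that $\mathcal E\ge cn^{-2/3}$ uniformly, w.h.p.

The quantity $CV_0$ does not depend on $(\theta,k)$, and the tolerance $1/n$ is negligible. Optimality follows. Finally, (5.2), Lemma 4.5(b) and (5.10) give $\mathcal E(\theta_0,k)\le C/k$ w.h.p., which proves the rate. □

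### Proof of Theorem 3.3

For (a), we find a direction along which the projections, reduced modulo a short period, encode the responses. The near-uniformity of a Gaussian modulo a fine lattice is familiar from [18]. Strengthening a weak second moment bound by concentration is the device of [19].

Put $k=k_n$, $\delta=C_0h$ and $\tau=Mh$. The integer $m$ and the constants $M$ and $C_0$ are chosen in Step 3. Divide the range of $W$ into $m$ equal intervals, and let $a_i\in\{0,\dots,m-1\}$ be the label of the interval containing $W_i$. Put $\chi(x)=\lfloor mx/\tau\rfloor\bmod m$. Call $i$ *matched* by $\theta$ if $\chi(U_i(\theta))=a_i$.

*Step 1: Thinning the directions.* In this step all norms are $\|\cdot\|_\Gamma$. Write each separated direction as $\theta=(\cos\varphi)\theta_0+v$, with $v$ orthogonal to $\theta_0$ and $\|v\|=\sin\varphi$. At least a fraction $\delta/200$ of them have $\varphi$ in one interval of length $\delta/100$.

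Any two of these satisfy $\|v-v'\|\ge\delta/2$, and their norms differ by at most $\delta/100$. Each $v$ has at most one partner $v'$ with $\|v+v'\|<\delta/5$. Discard one member of each such pair. For the remaining pairs,
$$\big|\|v\|^2-\|v'\|^2\big|\le\frac\delta{100}\big(\|v+v'\|+\|v-v'\|\big)\le\frac1{10}\|v+v'\|\,\|v-v'\| .$$
The left side is the absolute inner product of $v+v'$ and $v-v'$. The Gram matrix of $(v,v')$ is therefore at least $c\delta^2$ times the identity. If $C_0\ge1+\log(2m)$, we can keep a set $\mathcal P$ of exactly $(2m)^n$ directions.

*Step 2: Matching.* By the lower bound in (A1), we may write $U_i(\theta)=Y_i(\theta)+G_i(\theta)$ on $\mathcal P\cup\{\theta_0\}$. Here the $G_i$ are independent copies of $\kappa^{-1/2}U(\cdot)$, independent of the Gaussian array $Y$.

Condition on $Y$, on the $G_i(\theta_0)$ and on the noise. The labels are now fixed, and the vectors $(U_i(\theta))_{\theta\in\mathcal P}$ are independent over $i$. By Step 1, any two coordinates have covariance matrix at least $c\delta^2$ times the identity. By Poisson summation, their joint density modulo $\tau$ is within a factor $1\pm\varepsilon$ of the uniform density, where $\varepsilon=C\exp(-cC_0^2/M^2)$.

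Let $X$ count the directions in $\mathcal P$ that match all indices. For small $\varepsilon$,
$$\mathbb EX\ge|\mathcal P|\Big(\frac{1-\varepsilon}m\Big)^n\ge1,\qquad \mathbb EX^2\le\mathbb EX+|\mathcal P|^2\Big(\frac{1+\varepsilon}{m^2}\Big)^n .$$
Hence $\mathbb P(X>0)\ge e^{-4\varepsilon n}/2$.

Let $V$ be the least number of unmatched indices over $\mathcal P$. It has bounded differences 1, so $\mathbb P(V=0)\le\exp(-2(\mathbb EV)^2/n)$. Comparing the two bounds gives $\mathbb EV\le\sqrt{2\varepsilon}\,n+\sqrt n$. A second use of McDiarmid's inequality gives $V\le2\sqrt\varepsilon\,n$ with probability tending to one.

*Step 3: Proof of (a).* Take a direction attaining $V$. Apply Lemma 4.7 to $\mathcal P$ with tolerance $\alpha'$, obtaining $\nu$ and $R$.

Any point of the line belongs to at most $2k$ open windows of sample points. So at most $2k(2Rm/\tau+3)$ sound indices have an open window that is not contained in one interval of constancy of $\chi$. For any other sound and matched index $i$,
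$$|\hat r^{-i}-W_i|\le\frac Cm+\frac C{\nu k}\,\#\{\text{unmatched points in the open window of }x_i\}.$$
Summing, and using boundedness of the loss, we obtain
$$CV(\theta,k)\le C\Big(\frac1m+\alpha'+\frac{Rm}M+\frac{\sqrt\varepsilon}\nu\Big)+o(1).$$
Choose $m$ and $\alpha'$ first, which fixes $\nu$ and $R$. Then choose $M$, and finally $C_0$. This makes the bound smaller than $\alpha$.

*Step 4: Proof of (b).* Let $(\theta,k)=(\hat\theta,\hat k)$. By (a), $CV\le\mathcal R^*/4+1/n$, whereas $CV_0\to\mathcal R^*$. By the triangle inequality and boundedness, there is $c_1>0$ such that at least $c_1n$ indices satisfy $|\hat r^{-i}-r(U_i)|\ge c_1$. Apply Lemma 4.7 to $\Theta_n$ with tolerance $c_1/4$, obtaining new constants $\varepsilon,\nu,R$.

Let $t_0$ be a small constant. If $\|\theta-\theta_0\|_\Gamma\ge t_0$, then (4.1) gives the result. Otherwise, parts (b) and (c) of the lemma leave at least $c_1n/2$ sound indices with $|\hat r^{-i}-r(x_i)|\ge c_1/2$.

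For such an index, a small $\nu'$, and $|z-x_i|\le\nu'h$, the Lipschitz property of $L$ gives
$$|\hat r(z)-\hat r^{-i}|\le C\nu'/\nu^2+C/(\nu k).$$
So for a small constant $\nu'$, we have $|\hat r-r|\ge c_1/4$ on the intervals of radius $\nu'h$ around these points. Their union has $O(1/h)=o(n)$ components and contains at least $c_1n/2$ projections. By Lemma 4.7(a), its Gaussian measure exceeds $\varepsilon$. Therefore
$$\sqrt{\mathcal E(\theta,k)}\ge c\,(c_1\sqrt\varepsilon/4-Ct_0),$$
which is a positive constant for small $t_0$. □

### Proof of Corollary 3.4

In both examples, before rescaling, $\Gamma^{1/2}\Theta$ is a bounded subset of a hyperplane that does not contain the origin. On such a set, $\rho$ is equivalent to the Hilbert distance.

(a) The set is an ellipsoid with semi-axes proportional to $\sqrt{\lambda_j}$, $j\ge2$. If $\lambda_j=O(j^{-a})$, the classical ellipsoid bound gives $H(\delta)=O(\delta^{-2/a})$; see [14, Chapter 5].

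Conversely, the section spanned by the first $d$ coordinates contains a $(d-1)$-dimensional ball of radius $c\sqrt{\lambda_d}$. It therefore contains at least $(c\sqrt{\lambda_d}/\delta)^{d-1}$ points that are $\delta$-separated. Taking $\delta$ to be a small multiple of $\sqrt{\lambda_d}$ shows that $H(\delta)=O(1/\delta)$ forces $\lambda_d=O(d^{-2})$.

For the last claim, take $\delta=C_0\min\mathcal K_n/n$. The count is at least $(cn^{1-a/2-\beta})^{d-1}$, which exceeds $e^{C_0n}$ for large $C$. Theorem 3.3 applies.

(b) Truncation after $d$ coordinates costs at most $Cd^{(1-a)/2}$ and leaves at most $3^d$ points. By the Gilbert–Varshamov bound, $\mathcal T_d$ contains $e^{cd}$ points that differ pairwise in at least $cd$ coordinates. These are $cd^{(1-a)/2}$-separated. Hence $H(\delta)\asymp\delta^{-2/(a-1)}$. For $d=\lceil Cn\rceil$, the same separated set satisfies the hypothesis of Theorem 3.3. □

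## 6. Discussion

### 6.1. Methodological takeaways

The safety of a search over directions depends on the roughness of the curves. For integrated Brownian motion, $\lambda_j\asymp j^{-4}$. Theorem 3.2 then covers a whole ball of directions and ternary sieves of any dimension. Sieves built from empirical principal components are covered whenever they lie in the ball.

For Brownian motion, $\lambda_j\asymp j^{-2}$. The search over a ball is consistent, while a ternary sieve of dimension proportional to $n$ can fail. None of this affects a sieve of small fixed dimension, such as the one used in the experiments of [4].

### 6.2. Limitations and extensions

We treat Gaussian curves and bounded independent noise, and we make no claim for general quasi-associated data. Our criterion uses the same loss as the smoother, whereas [4] tunes a relative error smoother by squared error.

Theorem 3.2 stops at $k$ of order $n^{2/3}$, the range suited to Lipschitz links. It also leaves open whether optimality holds in the logarithmic gap between its entropy condition and $H(\delta)=O(1/\delta)$.

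For sieves that are not of exponential size, Theorem 3.3 shows only that the criterion falls below the best attainable risk. It does not show that every minimizer is inconsistent.

## 7. Conclusions

Under (A1)–(A4), joint cross-validation of the direction and of $k$ is consistent on all sieves containing the true direction, and all admissible grids, exactly when $H(\delta)=O(1/\delta)$. A power of a logarithm below this threshold, it is asymptotically optimal over the whole set of directions, on the grids in (3.1). For a ball of directions, the boundary is the eigenvalue decay of Brownian motion.
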